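\documentclass[12pt]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bmm}{\bm{m}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Err}{\mathrm{Err}}
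\newcommand{\Plef}{\mathrm{Plef}_N(\bQ,\beta)}
\newcommand{\TAP}{F_{\mathrm{TAP}}}
\newcommand{\Gsc}{G_{\mathrm{sc}}}
\newcommand{\psc}{\psi_{\mathrm{sc}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Sharp TAP principle for many replicas]{A sharp TAP variational principle for the multiple spherical Sherrington--Kirkpatrick model with a growing number of replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n$ replicas of the spherical Sherrington--Kirkpatrick model in dimension $N$, with prescribed overlaps, nonnegative inverse temperatures and external fields. Belius, Fr\"ober and Ko proved a Thouless--Anderson--Palmer (TAP) variational formula for the logarithm of the partition function, for fixed $n$ and with error $o(N)$. Imposing the overlap constraint exactly, we show that the error is $O(n^2\log(2N/n))$ in probability. This holds simultaneously for all $n\le N$, all positive definite overlap matrices, and all inverse temperatures and field strengths with bounded averages. For orthogonal replicas at the critical temperature and zero field, the error has exactly this order for every $n$. Thus the TAP formula gives the free energy per replica when $n=o(N)$, and can fail when $n$ is proportional to $N$. For $n=o(N)$ and bounded parameters we also prove a TAP principle for every bounded sequence of interaction matrices with a limiting spectral distribution.
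\end{abstract}

\maketitle

\section{Introduction}

This paper is about the accuracy of the Thouless--Anderson--Palmer (TAP) formula \cite{TAP77} for several replicas of a spherical spin glass with constrained overlaps, a model that goes back to \cite{FPV92,PT07}. For Sherrington--Kirkpatrick (SK) interactions and a fixed number of replicas, Belius, Fr\"ober and Ko \cite{BFK23} showed that the formula is correct to leading order. We determine the order of its worst-case error for any number of replicas, and hence the range in which it is valid.

We use the notation of \cite{BFK23}. Let $J_{ij}$ be independent standard Gaussians and
\[
H_N(\sigma)=\sqrt N\sum_{i,j=1}^NJ_{ij}\sigma_i\sigma_j,\qquad\sigma\in\R^N.
\]
Let $1\le n\le N$. A triple $(\beta,\bh,\bQ)$ is \emph{admissible} if $\beta\in[0,\infty)^n$, $\bh\in\R^{n\times N}$, and $\bQ$ is a positive definite $n\times n$ matrix with unit diagonal. Rows of matrices carry superscripts, $|\cdot|$ is the determinant of a matrix or the Euclidean norm of a vector, $\|\cdot\|$ is the operator norm, and $\bb=\diag(\beta)$. Let $E$ be the expectation under which the rows of $\bs\in\R^{n\times N}$ are independent and uniform on the unit sphere. The partition function is
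\begin{equation}\label{eq:Z}
Z_N(\beta,\bh,\bQ)=|\bQ|^{N/2}\,E\Big[e^{\sum_{j=1}^n(\beta_jH_N(\sigma^j)+Nh^j\cdot\sigma^j)}\,\Big|\,\bs\bs^\T=\bQ\Big].
\end{equation}
The prefactor is the volume of the constraint at exponential scale. The conditional law of $\bs$ is that of $\bQ^{1/2}U$, with $U$ uniform on $\cV_{n,N}=\{U\in\R^{n\times N}:UU^\T=I\}$. The TAP free energy and the Plefka set \cite{Ple82,BFK23} are
\begin{gather*}
\TAP(\bmm)=\sum_{j=1}^n\big(\beta_jH_N(m^j)+Nh^j\cdot m^j\big)+\frac N2\log|\bQ-\bmm\bmm^\T|+\frac N2\beta^\T(\bQ-\bmm\bmm^\T)^{\odot2}\beta,\\
\Plef=\Big\{\bmm\in\R^{n\times N}:\ \bmm\bmm^\T<\bQ,\ \|\bb^{1/2}(\bQ-\bmm\bmm^\T)\bb^{1/2}\|\le\tfrac1{\sqrt2}\Big\},
\end{gather*}
where $\odot2$ is the entrywise square and matrices are compared in the Loewner order. Put
\[
\Delta_N(\beta,\bh,\bQ)=\log Z_N(\beta,\bh,\bQ)-\sup_{\bmm\in\Plef}\TAP(\bmm),\qquad
\kappa_0=2+\frac1n\sum_{j=1}^n(\beta_j+|h^j|).
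\]

\begin{theorem}[TAP variational principle]\label{thm:main}
For every $\delta\in(0,1)$ there is a $C=C(\delta)$ such that for $N\ge C$ the following holds with probability at least $1-\delta$. For all $1\le n\le N$ and all admissible $(\beta,\bh,\bQ)$,
\begin{equation}\label{eq:main}
|\Delta_N(\beta,\bh,\bQ)|\le Cn^2\log\frac{\kappa_0N}{n}.
\end{equation}
\end{theorem}

A single event serves all parameters, so $\beta$, $\bh$ and $\bQ$ may depend on the disorder, and $\bQ$ may be arbitrarily close to singular. The dependence on $n$ and $N$ cannot be improved.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\beta_c=(2^{-1/2},\dots,2^{-1/2})\in\R^n$. For every $\delta\in(0,1)$ there is a $C=C(\delta)$ such that for $N\ge C$, with probability at least $1-\delta$,
\[
\Delta_N(\beta_c,0,I)\le-\frac1C\,n^2\log\frac{2N}n\qquad\text{for all }1\le n\le N.
\]
\end{theorem}

The system has $nN$ spins. By the two theorems, $\sup_{\kappa_0\le3}|\Delta_N|/(nN)$ tends to zero in probability \emph{if and only if} $n=o(N)$. The same is true with any larger constant in place of $3$.

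In \cite{BFK23} the constraint is imposed entrywise up to an error $\varepsilon$, through the free energy
\[
F_N^\varepsilon(\beta,\bh,\bQ)=\frac1N\log E\Big[\mathbf 1_{\{\|\bs\bs^\T-\bQ\|_\infty\le\varepsilon\}}\,e^{\sum_{j=1}^n(\beta_jH_N(\sigma^j)+Nh^j\cdot\sigma^j)}\Big].
\]

\begin{corollary}[Approximate constraint]\label{cor:soft}
The event and the constant in Theorem \ref{thm:main} can be chosen so that, in addition, whenever $0<\varepsilon\le(2n\|\bQ^{-1}\|)^{-1}$,
\[
\Big|F_N^\varepsilon(\beta,\bh,\bQ)-\frac1N\sup_{\bmm\in\Plef}\TAP(\bmm)\Big|\le Cn^2\Big(\frac1N\log\frac{\kappa_0N}\varepsilon+\kappa_0\|\bQ^{-1}\|\,\varepsilon\Big).
\]
\end{corollary}

Fixing $n$ and letting first $N\to\infty$ and then $\varepsilon\to0$ gives \cite[Theorem 1.1]{BFK23}.

Theorem \ref{thm:main} comes from a deterministic result. Let $X$ be any real symmetric $N\times N$ matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and let $B$ be a positive semi-definite $n\times n$ matrix. Let $D\subset\R^N$ be a subspace of dimension $d$ with orthogonal projection $P_D$. Let $f$ be a real function on $\{u\in\R^{n\times N}:\|u\|\le1\}$ such that
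\begin{equation}\label{eq:field}
f(u)=f(uP_D),\qquad|f(u)-f(v)|\le nL\|u-v\|.
\end{equation}
It plays the role of a possibly nonlinear external field. With $dU$ the uniform probability measure, set
\[
\cE(u)=\frac12\Tr(BuXu^\T)+f(u),\qquad\cZ=\int_{\cV_{n,N}}e^{N\cE(U)}dU,\qquad\kappa=2+L+\frac{\|X\|\Tr B}n.
\]
For a function $\psi:[0,\infty)\to\R$ and $\|u\|<1$, the TAP free energy with Onsager function $\psi$ is
\begin{equation}\label{eq:T}
T_\psi(u)=N\cE(u)+\frac N2\log|I-uu^\T|+\Tr\psi(B_u),\qquad B_u=B^{1/2}(I-uu^\T)B^{1/2}.
\end{equation}
Suprema of $T_\psi$ are always restricted to $\|u\|<1$. Our Onsager function is built from the spectrum of $X$ with its $k$ largest eigenvalues removed:
\begin{equation}\label{eq:psik}
\psi_k(s)=\frac12\min_{a>s\lambda_{k+1}}\Big\{N(a-1)-\sum_{i>k}\log(a-s\lambda_i)\Big\}.
\end{equation}

\begin{theorem}[Arbitrary interaction matrix]\label{thm:det}
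There is an absolute constant $C$ such that for all $X,B,f$ as above and all integers $k$ with $2n+d\le k\le N/4$,
\[
\Big|\log\cZ-\sup_uT_{\psi_k}(u)\Big|\le Cnk\log\frac{\kappa N}k.
\]
\end{theorem}

For a compactly supported probability measure $\mu$ with $r=\max\operatorname{supp}\mu$, let
\[
s_\mu=\int\frac{\mu(dx)}{r-x}\in(0,\infty],\qquad\cF_\mu(s)=\frac12\inf_{a>sr}\Big\{a-1-\int\log(a-sx)\mu(dx)\Big\}.
\]

\begin{corollary}[General limiting spectrum]\label{cor:general}
Let $n,d,X,B,f$ depend on $N$. Suppose that $n+d=o(N)$, that $\|X\|$, $\|B\|$ and $L$ are bounded, and that the empirical spectral distribution of $X$ converges weakly to $\mu$. Then
\[
\log\cZ=\sup_{u:\|B_u\|\le s_\mu}T_{N\cF_\mu}(u)+o(nN).
\]
\end{corollary}

\begin{remark}\label{rem:dict}
The SK model corresponds to
\[
X=\frac{J+J^\T}{\sqrt{2N}},\qquad B=\sqrt2\,\bQ^{1/2}\bb\bQ^{1/2},\qquad f(u)=\sum_jh^j\cdot(\bQ^{1/2}u)^j.
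\]
Here $X$ is a GOE matrix with limiting spectrum $[-2,2]$. The rows of $\bQ^{1/2}$ are unit vectors, so \eqref{eq:field} holds with $d=n$ and $nL=\sum_j|h^j|$. Also $\Tr B=\sqrt2\sum_j\beta_j$, so $\kappa\le5\kappa_0$ if $\|X\|\le3$. For $\bmm=\bQ^{1/2}u$ the matrices $B_u$ and $\sqrt2\bb^{1/2}(\bQ-\bmm\bmm^\T)\bb^{1/2}$ have the same eigenvalues. Hence $\TAP(\bmm)=\frac N2\log|\bQ|+T_{\psc}(u)$ with $\psc(s)=Ns^2/4$, and
\begin{equation}\label{eq:dict}
\Delta_N(\beta,\bh,\bQ)=\log\cZ-\sup_{u:\|B_u\|\le1}T_{\psc}(u).
\end{equation}
\end{remark}

\subsection{Discussion}
For fixed $n$, the limiting free energy of constrained spherical models was studied through Parisi formulas in \cite{PT07,Ko20}; see \cite{Che26} for recent work on spherical vector spins. The TAP principle for the spherical SK model is due to Belius and Kistler \cite{BK19} for $n=1$ and to \cite{BFK23} for fixed $n$. Both results have error $o(N)$, which Theorem \ref{thm:main} replaces by $O(\log N)$. At low temperature and zero field this is far below the fluctuations of $\log Z_N$, which have order $N^{1/3}$ when $n=1$ \cite{BL16}. Fluctuations of the TAP maximum itself are studied in \cite{BF23}, and TAP accuracy below the fluctuation scale is obtained in \cite{LY26} for linear models with a spherical prior.

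Two works are closest to our general results. Husson and Ko \cite{HK22}, building on \cite{GM05,GH21}, compute spherical integrals of rank $n=o(N)$ up to $o(nN)$, and deduce the limiting free energy of the present model for $\bh=0$. They also allow negative inverse temperatures, which we do not consider. Belius, Briend and Fomichov \cite[Theorem 1.2]{BBF26} prove Corollary \ref{cor:general} for $n=1$ and bounded $d$, assuming that $\mu$ has a positive density on an interval, that $s_\mu<\infty$ and that $X$ has no outliers. Corollary \ref{cor:general} removes these three assumptions and treats external fields and a growing number of replicas together. Condition \eqref{eq:field} is the multi-replica version of their class of fields.

Theorem \ref{thm:sharp} shows that \eqref{eq:main} is optimal in $n$ and $N$ as a uniform bound. We do not claim that it is attained at every temperature, and we give no replacement for the TAP formula when $n$ is proportional to $N$.

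\subsection{Outline of proof}
As in \cite{BK19,BFK23}, we condition on the projection of the spins to a subspace and recenter the Hamiltonian. Our subspaces have dimension $O(k)$, so the integral over the projection has $O(nk)$ variables. Replacing it by a maximum costs $O(nk\log(\kappa N/k))$.

For the lower bound in Section \ref{sec:LB}, the subspace contains $D$ and the rows of a given magnetization. The effective external field is removed by symmetry. The replicas are then integrated one at a time using eigenvalue interlacing, as in \cite{GH21,HK22}.

For the upper bound in Section \ref{sec:UB}, the subspace contains $D$ and the top $k$ eigenvectors. Conditioning on top eigendirections also appears in \cite{HK22,BBF26}. The proofs in \cite{BK19,BFK23} use a much larger subspace, on whose complement the effective field is negligible. We instead keep the effective field, and compare the conditional partition function with a Gaussian integral that has a matrix Lagrange multiplier. Such Gaussian representations are classical \cite{KW05,KPW13}; we need a comparison whose error does not depend on the multiplier. At the best multiplier, the mean of the Gaussian supplies a magnetization whose TAP free energy bounds the integral. By interlacing, the lower and the upper bound lead to the same function $\psi_k$.

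Plefka's condition is obtained afterwards, by moving a magnetization along top eigendirections orthogonal to it. This is a quantitative substitute for the Hessian argument of \cite{BK19,BFK23}. In Section \ref{sec:Ons} we evaluate $\psi_k$, using for the GOE the loop equation method of Bourgade, Mody and Pain \cite{BMP22}. Section \ref{sec:sharp} proves Theorem \ref{thm:sharp}.

\section{Preliminaries}

Until the end of Section \ref{sec:UB} we work in the setting of Theorem \ref{thm:det}, and $C,c$ denote positive absolute constants. We write $\|\cdot\|_1$ for the trace norm and set
\[
t=\frac k{\kappa N}\le\frac18,\qquad\Err=nk\log\frac1t.
\]
Then $Nn\kappa t=nk\le\Err$. Since $x\log(N/x)$ increases on $[1,N/4]$, also $n\log N\le\Err$.

For a list $y=(y_1,\dots,y_M)$ of numbers in $[-\|X\|,\|X\|]$, with $1\le M\le N$, let
\begin{equation}\label{eq:psiy}
\psi_y(s)=\frac12\min_{a>s\max_iy_i}\Big\{N(a-1)-\sum_{i=1}^M\log(a-sy_i)\Big\},\qquad s\ge0.
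\end{equation}
The minimizer is determined by
\begin{equation}\label{eq:crit}
\sum_{i=1}^M(a-sy_i)^{-1}=N.
\end{equation}
The function $\psi_k$ corresponds to the list $(\lambda_{k+1},\dots,\lambda_N)$. Let $\ell(s)=\frac12\log(1+2s\|X\|)$.

\begin{lemma}\label{lem:psi}
The quantity $\psi_y(s)$ is nondecreasing in each $y_i$ and $\frac N2\|X\|$-Lipschitz in $s$. Deleting $q<M$ entries of $y$ increases it by at most $q\,\ell(s)$.
\end{lemma}

\begin{proof}
Raising $y_i$ does not decrease the objective in \eqref{eq:psiy} and does not enlarge its domain. Replacing $(s,a)$ by $(s',a+|s-s'|\|X\|)$ does not decrease any $a-sy_i$, which gives the Lipschitz bound. By \eqref{eq:crit} the minimizer satisfies $a-s\max_iy_i\le M/N\le1$, so $a-sy_i\le1+2s\|X\|$ for all $i$. Using this $a$ for the shorter list proves the last claim.
\end{proof}

By concavity, for any $n\times n$ matrix $B'\ge0$ with $\Tr B'\le\Tr B$,
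\begin{equation}\label{eq:ell}
\Tr\ell(B')\le\tfrac n2\log(2\kappa)\le n\log\kappa.
\end{equation}
For $\|u\|,\|v\|\le1$ we have $\|B_u-B_v\|_1\le2\|u-v\|\Tr B$. The definition of $\cE$, Lemma \ref{lem:psi} and Lidskii's inequality therefore give
\begin{equation}\label{eq:lip}
|\cE(u)-\cE(v)|\le n\kappa\|u-v\|,\qquad|\Tr\psi_k(B_u)-\Tr\psi_k(B_v)|\le Nn\kappa\|u-v\|.
\end{equation}

We use two classical integration formulas; see \cite[Chapters 2, 3]{Mui82} and \cite[Chapter 7]{Eat89}. Let $\Gamma_n(x)=\pi^{n(n-1)/4}\prod_{j=0}^{n-1}\Gamma(x-j/2)$. For $M\ge n$ and $\phi\ge0$,
\begin{equation}\label{eq:polar}
\int_{\R^{n\times M}}\phi(\tau)d\tau=c_{n,M}\int_{R>0}|R|^{\frac{M-n-1}2}\int_{\cV_{n,M}}\phi(R^{1/2}V)\,dV\,dR,\qquad c_{n,M}=\frac{\pi^{nM/2}}{\Gamma_n(M/2)},
\end{equation}
where $dR=\prod_{i\le j}dR_{ij}$. In particular, if $\tau$ has independent centered Gaussian entries of variance $1/M$, then $\tau\tau^\T$ has the Wishart density
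\begin{equation}\label{eq:wishart}
W_M(R)=c_{n,M}\Big(\frac M{2\pi}\Big)^{nM/2}|R|^{\frac{M-n-1}2}e^{-\frac M2\Tr R}.
\end{equation}

For the second formula let $\cM\supset D$ be a subspace of dimension $p$, with $1\le p\le k+d$. Put $M=N-p$ and $N'=N-p-n-1$, so that $N-N'\le2k\le N/2$. Use coordinates adapted to $\cM\oplus\cM^\perp$ and identify $A\in\R^{n\times p}$ with $(A,0)\in\R^{n\times N}$. A uniform $U\in\cV_{n,N}$ can be written as
\[
U=(A,S^{1/2}V),\qquad S=I-AA^\T.
\]
Here $V$ is uniform on $\cV_{n,M}$ and independent of $A$, and $A$ has density $c'|S|^{N'/2}$ on $\{\|A\|<1\}$, with $c'=c_{n,M}/c_{n,N}$. We have
\begin{equation}\label{eq:vol}
1\le c'\operatorname{Vol}\{\|A\|<1\}\le(eN/p)^{np/2}.
\end{equation}
The first inequality holds because $|S|\le1$. For the second, $\Gamma(x)/\Gamma(x-p/2)\le x^{p/2}$ gives $c'\le(N/2\pi)^{np/2}$, and $\{\|A\|<1\}$ lies in a Euclidean ball of radius $\sqrt n$, whose volume is at most $(2\pi e/p)^{np/2}$.

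Let $Y$ be the compression of $X$ to $\cM^\perp$, and let $X_{12}$ be the $p\times M$ off-diagonal block of $X$. Since $D\subset\cM$, for $\|\tau\|\le1$ we have the recentering identity
\begin{equation}\label{eq:recenter}
\cE\big((A,S^{1/2}\tau)\big)=\cE(A)+\cE_A(\tau),\qquad\cE_A(\tau):=\Tr(G\tau^\T)+\frac12\Tr(B'\tau Y\tau^\T),
\end{equation}
where $B'=S^{1/2}BS^{1/2}$ and $G=S^{1/2}BAX_{12}$. The formula for $\cE_A$ makes sense for all $\tau\in\R^{n\times M}$. The matrix $B'$ has the same eigenvalues as $B_A$, and
\begin{equation}\label{eq:norms}
\Tr B'\le\Tr B,\qquad\|Y\|\Tr B'\le n\kappa,\qquad\|G\|_1\le n\kappa.
\end{equation}
Altogether
\begin{equation}\label{eq:fubini}
\cZ=c'\int_{\|A\|<1}|S|^{N'/2}e^{N\cE(A)}\int_{\cV_{n,M}}e^{N\cE_A(V)}dV\,dA.
\end{equation}

\section{Lower bound}\label{sec:LB}

\begin{proposition}[TAP lower bound]\label{prop:LB}
For every $u$ with $\|u\|<1$ we have $\log\cZ\ge T_{\psi_k}(u)-C\,\Err$.
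\end{proposition}

We first bound the inner integral of \eqref{eq:fubini} with its linear term omitted, and then integrate over $A$ near $u$.

\subsection{Free energy without external field}

\begin{lemma}[One replica]\label{lem:one}
Let $y$ be a list as in \eqref{eq:psiy} with $M\ge2$, and let $s\ge0$. Then
\[
\log\int_{\cV_{1,M}}e^{\frac{Ns}2\sum_iy_iv_i^2}dv\ge\psi_y(s)-\log N-C.
\]
\end{lemma}

\begin{proof}
Let $a$ be the minimizer in \eqref{eq:psiy}, and let $\xi\in\R^M$ have independent centered Gaussian entries with variances $1/(N(a-sy_i))$. These sum to one by \eqref{eq:crit}. In polar coordinates, the density of $|\xi|$ at $1$ is
\[
\rho=N\,\frac{(N/2)^{M/2-1}e^{-N/2}}{\Gamma(M/2)}\;e^{-\psi_y(s)}\int_{\cV_{1,M}}e^{\frac{Ns}2\sum_iy_iv_i^2}dv.
\]
The fraction is a value of a Gamma density with shape $M/2\ge1$, so it is at most one. It remains to show that $\rho\ge c$.

The variable $\zeta=|\xi|^2-1$ is a weighted sum of independent centered $\chi_1^2$ variables, so $\E\zeta^4\le15(\E\zeta^2)^2$. H\"older's inequality gives $(\E|\zeta|)^2\ge\E\zeta^2/15$. Since $\E\zeta_+=\E\zeta_-=\frac12\E|\zeta|$, the Cauchy--Schwarz inequality shows that $\zeta$ takes each sign with probability at least $1/60$. Moreover $|\xi|$ is a $1$-Lipschitz function of a standard Gaussian vector. If $F$ is the standard normal distribution function, the Gaussian isoperimetric inequality yields
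\[
\P(|\xi|\le1+x)\ge F\big(F^{-1}(\P(|\xi|\le1))+x\big),\qquad x\ge0.
\]
Differentiating at $x=0$ gives $\rho\ge F'(F^{-1}(1/60))$.
\end{proof}

\begin{lemma}[Several replicas]\label{lem:several}
If $p+n\le k$, then in the notation of \eqref{eq:recenter},
\[
\log\int_{\cV_{n,M}}e^{\frac N2\Tr(B'VYV^\T)}dV\ge\Tr\psi_k(B')-C\,\Err.
\]
\end{lemma}

\begin{proof}
By invariance of $dV$ we may assume $B'=\diag(s_1,\dots,s_n)$. Given the first $j-1$ rows of $V$, the $j$-th row is uniform on the unit sphere of a subspace of $\R^N$ of codimension $q=p+j-1\le k$. By Cauchy interlacing, the decreasingly ordered eigenvalues $y_i$ of the compression of $X$ to this subspace satisfy $y_i\ge\lambda_{i+q}$. Lemma \ref{lem:psi} gives $\psi_y\ge\psi_q\ge\psi_k-k\ell$. By Lemma \ref{lem:one}, the conditional integral over the $j$-th row is thus at least
\[
\exp\big(\psi_k(s_j)-k\ell(s_j)-\log N-C\big),
\]
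whatever the earlier rows are. Integrate the rows in the order $n,\dots,1$ and use \eqref{eq:ell}.
\end{proof}

\subsection{With external field}

\begin{proof}[Proof of Proposition \ref{prop:LB}]
Choose $\cM$ of dimension $p=n+d$ containing $D$ and the rows of $u$. The symmetry $V\mapsto-V$ lets us replace $e^{N\Tr(GV^\T)}$ in \eqref{eq:fubini} by $\cosh(N\Tr(GV^\T))\ge1$. Lemma \ref{lem:several} and $|S|^{N'/2}\ge|S|^{N/2}$ then give
\[
\cZ\ge e^{-C\,\Err}\,c'\int_{\|A\|<1}e^{T_{\psi_k}(A)}dA.
\]
Restrict the integral to the matrices $A=(1-t)u+tA'$ with $A'\in\R^{n\times p}$ and $\|A'\|<1$. They satisfy $\|A-u\|\le2t$. Since $A\mapsto AA^\T$ is convex in the Loewner order, they also satisfy $I-AA^\T\ge(1-t)(I-uu^\T)$. By \eqref{eq:lip},
\[
T_{\psi_k}(A)\ge T_{\psi_k}(u)-4Nn\kappa t+\tfrac12nN\log(1-t)\ge T_{\psi_k}(u)-C\,\Err.
\]
By \eqref{eq:vol}, $c'$ times the volume of this set of matrices is at least $t^{np}\ge e^{-\Err}$.
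\end{proof}

\section{Upper bound}\label{sec:UB}

\begin{proposition}[TAP upper bound]\label{prop:UB}
We have $\log\cZ\le\sup_uT_{\psi_k}(u)+C\,\Err$.
\end{proposition}

Together with Proposition \ref{prop:LB}, this proves Theorem \ref{thm:det}. Let $\cM$ be spanned by $D$ and orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$, so that $k\le p\le k+d$. Choose coordinates on $\cM^\perp$ in which $Y=\diag(y_1,\dots,y_M)$ with $y_1\ge\dots\ge y_M$. The space $\cM^\perp$ lies in the span of the remaining eigenvectors, so $y_i\le\lambda_{k+i}$. By Lemma \ref{lem:psi},
\begin{equation}\label{eq:interlace}
\psi_y\le\psi_k+d\,\ell.
\end{equation}

\subsection{Comparison with a Gaussian integral}
Fix $A$ with $\|A\|<1$ and let $g_1,\dots,g_M$ be the columns of $G$. For symmetric $n\times n$ matrices $\Lambda>y_1B'$ put $\Lambda_i=\Lambda-y_iB'>0$ and
\[
\Phi(\Lambda)=\frac N2(\Tr\Lambda-n)+\frac N2\sum_{i=1}^Mg_i^\T\Lambda_i^{-1}g_i-\frac12\sum_{i=1}^M\log|\Lambda_i|.
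\]

\begin{lemma}[Gaussian comparison]\label{lem:gauss}
For every $\Lambda>y_1B'$,
\[
\log\int_{\cV_{n,M}}e^{N\cE_A(V)}dV\le\Phi(\Lambda)+C\,\Err.
\]
\end{lemma}

\begin{proof}
Let $\phi(\tau)=\exp\big(N\cE_A(\tau)-\frac N2\Tr(\Lambda(\tau\tau^\T-I))\big)$. Integrating column by column,
\begin{equation}\label{eq:gaussint}
\log\int\phi(\tau)d\tau=\Phi(\Lambda)+\frac{nN}2+\frac{nM}2\log\frac{2\pi}N.
\end{equation}
Let $R_0$ have density $W_M$. In \eqref{eq:polar}, restrict to $R>(1-t)I$ and substitute $R=(1-t)I+tR_0$. By \eqref{eq:wishart},
\begin{equation}\label{eq:subst}
\int\phi(\tau)d\tau\ge t^{\frac{n(n+1)}2}\Big(\frac{2\pi}M\Big)^{\frac{nM}2}\,\E\bigg[\Big(\frac{|R|}{|R_0|}\Big)^{\frac{M-n-1}2}e^{\frac M2\Tr R_0}\int\phi(R^{1/2}V)dV\bigg].
\end{equation}
We take logarithms and apply Jensen's inequality to $\E$. Since $\E R=\E R_0=I$, the term $\Tr(\Lambda(R-I))$ in $\log\phi(R^{1/2}V)$ has mean zero, whatever the size of $\Lambda$. Concavity of $\log|\cdot|$ gives $\E\log|R_0|\le0$ and $\E\log|R|\ge t\,\E\log|R_0|\ge\E\log|R_0|$. As $M-n-1=N'\ge0$, the ratio of determinants can be dropped.

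Next, $\|R^{1/2}-I\|\le\|R-I\|=t\|R_0-I\|$, so \eqref{eq:norms} gives
\[
\sup_V|\cE_A(R^{1/2}V)-\cE_A(V)|\le2n\kappa t\big(\|R_0-I\|+\|R_0-I\|^2\big).
\]
Since $n\le M$, the standard bound on the norm of a Gaussian matrix gives $\E\|R_0\|^2\le C$. Hence \eqref{eq:subst} implies
\[
\log\int\phi(\tau)d\tau\ge\log\int e^{N\cE_A(V)}dV+\frac{nM}2\log\frac{2\pi}M+\frac{nM}2-\frac{n(n+1)}2\log\frac1t-CNn\kappa t.
\]
Compare with \eqref{eq:gaussint}, using $M\le N$ and $N-M\le2k$.
\end{proof}

\begin{lemma}[The optimal multiplier]\label{lem:dual}
There are $\Lambda>y_1B'$ and $w\in\R^{n\times M}$ such that $\hat S=I-ww^\T>0$ and
\[
\Phi(\Lambda)\le N\cE_A(w)+\frac M2\log|\hat S|+\Tr\psi_y(\hat S^{1/2}B'\hat S^{1/2}).
\]
\end{lemma}

\begin{proof}
Up to an additive constant, $\Phi(\Lambda)$ is at least $\frac12\sum_i\big(\frac NM\Tr\Lambda_i-\log|\Lambda_i|\big)$. Each summand is bounded below, and the first diverges if an eigenvalue of $\Lambda_1$ tends to $0$ or $\infty$. So $\Phi$ has a minimizer $\Lambda>y_1B'$. Let $w$ have columns $w_i=\Lambda_i^{-1}g_i$. The equation $\nabla\Phi(\Lambda)=0$ reads
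\begin{equation}\label{eq:stationary}
\hat S=I-ww^\T=\frac1N\sum_i\Lambda_i^{-1}>0.
\end{equation}
From $\frac12g_i^\T\Lambda_i^{-1}g_i=g_i\cdot w_i-\frac12w_i^\T\Lambda_iw_i$ we get $\Phi(\Lambda)=N\cE_A(w)+\Psi(\Lambda)$, where
\[
\Psi(\Lambda')=\frac N2\big(\Tr(\Lambda'\hat S)-n\big)-\frac12\sum_i\log|\Lambda'-y_iB'|,\qquad\Lambda'>y_1B'.
\]
With $\hat S$ fixed, $\Psi$ is convex, and \eqref{eq:stationary} says that its gradient vanishes at $\Lambda$. So $\Lambda$ minimizes $\Psi$. Write $\hat S^{1/2}B'\hat S^{1/2}=O\diag(s_j)O^\T$ with $O$ orthogonal, and let $a_j$ be the minimizer in \eqref{eq:psiy} for $s=s_j$. The matrix $\Lambda'=\hat S^{-1/2}O\diag(a_j)O^\T\hat S^{-1/2}$ satisfies
\[
\Lambda'-y_iB'=\hat S^{-1/2}O\diag(a_j-s_jy_i)O^\T\hat S^{-1/2}>0.
\]
Therefore $\Psi(\Lambda)\le\Psi(\Lambda')=\frac M2\log|\hat S|+\sum_j\psi_y(s_j)$.
\end{proof}

\subsection{Upper bound in terms of the TAP free energy}

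\begin{proof}[Proof of Proposition \ref{prop:UB}]
Given $A$, take $w$ from Lemma \ref{lem:dual} and set $u=(A,S^{1/2}w)$. Then $\cE(u)=\cE(A)+\cE_A(w)$ and $I-uu^\T=S^{1/2}\hat SS^{1/2}>0$. In particular $B_u$ has the same eigenvalues as $\hat S^{1/2}B'\hat S^{1/2}$. Since $|\hat S|\le1$ and $M\ge N'$, Lemmas \ref{lem:gauss} and \ref{lem:dual}, together with \eqref{eq:interlace} and \eqref{eq:ell}, bound the logarithm of the $A$-integrand in \eqref{eq:fubini} by
\begin{equation}\label{eq:almost}
N\cE(u)+\frac{N'}2\log|I-uu^\T|+\Tr\psi_k(B_u)+C\,\Err.
\end{equation}
To replace $N'$ by $N$, let $v=(1-t)u$. The matrix $I-vv^\T$ dominates both $I-uu^\T$ and $tI$. As $N-N'\le2k$,
\[
\frac{N'}2\log|I-uu^\T|\le\frac{N'}2\log|I-vv^\T|\le\frac N2\log|I-vv^\T|+nk\log\frac1t.
\]
With \eqref{eq:lip} this shows that \eqref{eq:almost} is at most $T_{\psi_k}(v)+C\,\Err$. By \eqref{eq:vol} and $k\le p\le2k$, integrating over $A$ adds at most $C\,\Err$.
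\end{proof}

\subsection{Location of the maximizer}
The next lemma imposes Plefka's condition when the Onsager function has the low temperature form beyond a threshold $s_*$.

\begin{lemma}[Plefka's condition]\label{lem:plefka}
Let $s_*\in(0,\infty)$ and $z_*\in\R$, and suppose that
\begin{equation}\label{eq:frozen}
\psi(s)=\psi(s_*)+\frac N2\Big(z_*(s-s_*)-\log\frac s{s_*}\Big)\qquad\text{for }s\ge s_*.
\end{equation}
Then
\[
\sup_uT_\psi(u)\le\sup_{u:\|B_u\|\le s_*}T_\psi(u)+\frac N2(z_*-\lambda_{2n+d})_+\Tr B.
\]
\end{lemma}

\begin{proof}
Fix $u$, put $S=I-uu^\T>0$ and write $S^{1/2}BS^{1/2}=O\diag(s_j)O^\T$. The $s_j$ are the eigenvalues of $B_u$. Let $r_j=1-s_*/s_j$ if $s_j>s_*$, and $r_j=0$ otherwise. By counting dimensions, there is a $V\in\cV_{n,N}$ whose rows lie in the span of the top $2n+d$ eigenvectors of $X$ and are orthogonal to $D$ and to the rows of $u$. Define
\[
u_\pm=u\pm S^{1/2}O\diag(\sqrt{r_j})V.
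\]
Then $f(u_\pm)=f(u)$ and $I-u_\pm u_\pm^\T=S^{1/2}O\diag(1-r_j)O^\T S^{1/2}>0$. So the eigenvalues of $B_{u_\pm}$ are $s_j(1-r_j)=\min(s_j,s_*)$. Furthermore
\[
\frac{\cE(u_+)+\cE(u_-)}2-\cE(u)=\frac12\sum_js_jr_j(VXV^\T)_{jj}\ge\frac{\lambda_{2n+d}}2\sum_j(s_j-s_*)_+.
\]
The entropy term in \eqref{eq:T} changes by $\frac N2\sum_j\log(1-r_j)$, which cancels the logarithms coming from \eqref{eq:frozen}. Hence
\[
\frac{T_\psi(u_+)+T_\psi(u_-)}2\ge T_\psi(u)+\frac N2(\lambda_{2n+d}-z_*)\sum_j(s_j-s_*)_+,
\]
and the claim follows from $\sum_js_j\le\Tr B$.
\end{proof}

\section{The Onsager term}\label{sec:Ons}

It remains to replace $\psi_k$ by an explicit function. We begin with the qualitative statement.

\subsection{General limiting spectrum}

\begin{proof}[Proof of Corollary \ref{cor:general}]
For each $\eta>0$, weak convergence shows that $o(N)$ eigenvalues exceed $r+\eta$ and that a positive proportion exceed $r-\eta$. Hence $\liminf\lambda_{2n+d}\ge r$, and we can choose $k=o(N)$ with $k\ge2n+d$ and $\lambda_{k+1}\to r$. The error in Theorem \ref{thm:det} is then $o(nN)$.

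Fix $s\ge0$ and $\eta\in(0,1)$. The objectives defining $\psi_k(s)/N$ and $\cF_\mu(s)$ have $a$-derivative at most $1/2$, and for large $N$ they increase on $[sr+2,\infty)$. So for large $N$, restricting $a$ to $[sr+\eta,sr+2]$ changes either infimum by at most $\eta$. On this interval the first objective converges uniformly to the second, because $\frac1N\sum_{i>k}\delta_{\lambda_i}\to\mu$ and $\lambda_{k+1}\to r$. Thus $\psi_k/N\to\cF_\mu$ pointwise, and uniformly on compact sets by Lemma \ref{lem:psi}. As $\|B_u\|\le\|B\|$, we obtain $\log\cZ=\sup_uT_{N\cF_\mu}(u)+o(nN)$.

If $s_\mu=\infty$ we are done. Otherwise, for $s\ge s_\mu$ the objective defining $\cF_\mu(s)$ increases in $a$, so
\[
2\cF_\mu(s)=sr-1-\log s-\int\log(r-x)\mu(dx).
\]
Apply Lemma \ref{lem:plefka} with $s_*=s_\mu$ and $z_*=r$.
\end{proof}

\subsection{Estimates on the GOE spectrum}
From now on $X$ is the GOE matrix of Remark \ref{rem:dict}. Constants may depend on $\delta$ unless they are called absolute, and $N$ is large depending on $\delta$. Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$ and
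\[
G_N(z)=\frac1N\sum_i\frac1{z-\lambda_i},\qquad\Gsc(z)=\int\frac{\mu_{\rm sc}(dx)}{z-x},\qquad\cL(z)=\int\log(z-x)\mu_{\rm sc}(dx).
\]
For $s\in(0,1]$ one has $\Gsc(s+1/s)=s$ and $\cL(s+1/s)=s^2/2-\log s$. Since $\cL'=\Gsc$, it follows that for real $z\ge2$,
\begin{equation}\label{eq:edge}
0\le1-\Gsc(z)\le\sqrt{z-2},\qquad|\cL(z)-(z-\tfrac32)|\le(z-2)^{3/2}.
\end{equation}

For small $\eta$ the next lemma is contained in \cite[Theorem 1.1 and Remark 1.3]{BMP22}. We need all $\eta>0$, so we include a second moment version of their argument.

\begin{lemma}[Local law]\label{lem:local}
If $z=x+\mathrm i\eta$ with $\eta>0$ and $2\le x\le2+\eta$, then $\E|G_N(z)-\Gsc(z)|^2\le C(N\eta)^{-2}$ with $C$ absolute.
\end{lemma}

\begin{proof}
The unordered eigenvalues have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|e^{-N\sum_i\lambda_i^2/4}$. Let $P=G_N^2-zG_N+1$. Integrating $\sum_i\partial_{\lambda_i}\big(\overline P/(z-\lambda_i)\big)$ by parts against this density gives
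\[
\E\Big[\overline P\Big(N^2P+\sum_i(z-\lambda_i)^{-2}\Big)\Big]+2\,\E\sum_i\frac{\partial_{\lambda_i}\overline P}{z-\lambda_i}=0.
\]
Now $\partial_{\lambda_i}P=(2G_N-z)/(N(z-\lambda_i)^2)$ and $\sum_i|z-\lambda_i|^{-2}=N|\im G_N|/\eta$. Therefore
\begin{equation}\label{eq:loop}
\E|P|^2\le\frac{\E\big[|P|\,|\im G_N|\big]}{N\eta}+\frac{2\,\E\big[|2G_N-z|\,|\im G_N|\big]}{(N\eta)^2}.
\end{equation}
We have $P=(G_N-\Gsc)(G_N-\tilde G)$ with $\tilde G=z-\Gsc$. Put $\zeta=|G_N-\Gsc|$, $\tilde\zeta=|G_N-\tilde G|$ and $\rho=|\tilde G-\Gsc|$. The number $\tilde G-\Gsc=\sqrt{z-2}\sqrt{z+2}$ has argument in $[\pi/8,\pi/2]$, so $\im\tilde G\ge\rho/6$. Since $\im G_N<0$, we get $\tilde\zeta\ge|\im G_N|+\rho/6$. Consequently
\[
\zeta\le7\tilde\zeta,\qquad|2G_N-z|\le8\tilde\zeta,\qquad(\zeta+\rho)/13\le\tilde\zeta\le\zeta+\rho.
\]
Using these bounds and $2\zeta/(N\eta)\le\zeta^2+(N\eta)^{-2}$ in \eqref{eq:loop} gives $\E[\zeta^2\tilde\zeta^2]\le33(N\eta)^{-2}\E\tilde\zeta^2$. Hence
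\[
\E[\zeta^2(\zeta+\rho)^2]\le C(N\eta)^{-2}\E(\zeta+\rho)^2.
\]
Both factors on the left are increasing functions of $\zeta$, so the left side is at least $\E\zeta^2\,\E(\zeta+\rho)^2$.
\end{proof}

\begin{lemma}[The good event]\label{lem:good}
For every $\delta\in(0,1)$ there are $C_0,C_1\ge1$ with the following property. Let $z_0=2+C_0N^{-2/3}$ and $\gamma_j=z_0-\lambda_j$. For large $N$, with probability at least $1-\delta$, we have $1\le\|X\|\le3$ and
\begin{gather}
C_1^{-1}(j/N)^{2/3}\le\gamma_j\le C_1(j/N)^{2/3}\qquad\text{for }1\le j\le N,\label{eq:R1}\\
\sup_{z\ge z_0}\Big|\sum_{i=1}^N\log(z-\lambda_i)-N\cL(z)\Big|\le C_1\log N.\label{eq:R2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\eta_0=C_0N^{-2/3}$ and $\Omega=\{1\le\|X\|\le3,\ \lambda_1\le2+\eta_0/2\}$. We have $\|X\|\to2$ in probability, and $N^{2/3}(\lambda_1-2)_+$ is tight (see for instance \cite[Corollary 1.6]{BMP22}). So $\P(\Omega)\ge1-\delta/3$ for large $C_0$ and $N$. On $\Omega$ we have $\eta_0/2\le\gamma_1\le\dots\le\gamma_N\le6$.

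\emph{Proof of \eqref{eq:R1}.} In this step $c$ and $C$ are absolute. Consider the increasing function
\[
\Sigma(\eta)=\sum_j\frac{\eta^2}{\gamma_j^2+\eta^2}=N\eta\,|\im G_N(z_0+\mathrm i\eta)|\le N.
\]
For $\eta_0\le\eta\le1$ we have $c\sqrt\eta\le|\im\Gsc(z_0+\mathrm i\eta)|\le C\sqrt\eta$. By Lemma \ref{lem:local}, the probability that $|G_N-\Gsc|>\frac12|\im\Gsc|$ at $z_0+\mathrm i\eta$ is at most $C/(N^2\eta^3)$. The sum of these bounds over $\eta=2^i\eta_0\le1$, $i\ge0$, is at most $CC_0^{-3}$, which is below $\delta/3$ for large $C_0$. Outside these events, monotonicity gives
\begin{equation}\label{eq:Sigma}
\Sigma(\eta)\le CN\eta^{3/2}\quad(\eta\ge\eta_0),\qquad\Sigma(\eta)\ge cN\eta^{3/2}\quad(\eta_0\le\eta\le1).
\end{equation}
Assume that $\Omega$ and \eqref{eq:Sigma} hold. From $\Sigma(2\gamma_j)\ge4j/5$ we get $\gamma_j\ge c(j/N)^{2/3}$. This in turn implies
\[
\Sigma(\eta)\le j+\eta^2\sum_{i\ge1}\min\big(\gamma_j^{-2},C(N/i)^{4/3}\big)\le j+CN\eta^2\gamma_j^{-1/2}.
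\]
Take $\eta=\theta\gamma_j$ with a small absolute constant $\theta\le1/6$. If $\eta\ge\eta_0$, comparison with \eqref{eq:Sigma} gives $N\gamma_j^{3/2}\le Cj$. Otherwise $\gamma_j\le\theta^{-1}C_0N^{-2/3}$. In both cases \eqref{eq:R1} follows.

\emph{Proof of \eqref{eq:R2}.} On $\Omega$ the function $\Theta(z)=N(z-2)(G_N(z)-\Gsc(z))$ is holomorphic and bounded on the half-plane $\operatorname{Re}z\ge z_0$. We claim that
\begin{equation}\label{eq:Theta}
\E\big[|\Theta(z_0+\mathrm i\eta)|\mathbf 1_\Omega\big]\le C\qquad\text{for all }\eta\in\R.
\end{equation}
For $|\eta|\ge\eta_0$ this follows from Lemma \ref{lem:local} and conjugation. Let $|\eta|<\eta_0$. The Stieltjes transform $G_\nu$ of a probability measure $\nu$ on $(-\infty,z_0-\eta_0/2]$ satisfies
\[
|G_\nu(z_0+\mathrm i\eta)-G_\nu(z_0+\mathrm i\eta_0)|\le2\eta_0\int\frac{\nu(dx)}{(z_0-x)^2}\le10\,|\im G_\nu(z_0+\mathrm i\eta_0)|.
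\]
Applying this to $G_N$ and $\Gsc$ shows that on $\Omega$,
\[
|G_N-\Gsc|(z_0+\mathrm i\eta)\le11\,|G_N-\Gsc|(z_0+\mathrm i\eta_0)+C\sqrt{\eta_0}.
\]
Since $N\eta_0^{3/2}=C_0^{3/2}$, Lemma \ref{lem:local} gives \eqref{eq:Theta} in this case too.

By the Poisson formula for the half-plane, \eqref{eq:Theta} implies $\E[|\Theta(z)|\mathbf 1_\Omega]\le C$ for real $z>z_0$. Thus
\[
\E\Big[\mathbf 1_\Omega\int_{z_0}^NN|G_N(z)-\Gsc(z)|\,dz\Big]\le C\int_{z_0}^N\frac{dz}{z-2}\le C\log N.
\]
The difference in \eqref{eq:R2} has derivative $N(G_N-\Gsc)$, and on $\Omega$ it is bounded by an absolute constant for $z\ge N$. Markov's inequality now gives \eqref{eq:R2} on $\Omega$, outside an event of probability $\delta/3$.
\end{proof}

\subsection{The Sherrington--Kirkpatrick model}
Throughout this subsection we work on the event of Lemma \ref{lem:good}. Fix an integer $K\ge(2C_1^2)^{3/2}$.

\begin{lemma}\label{lem:ons}
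Let $q\ge1$ be an integer with $k=Kq\le N/4$, and put $\omega=k\log(N/k)$. Then
\begin{align}
|\psi_k(s)-Ns^2/4|&\le C\omega&&\text{for }0\le s\le1,\label{eq:ons1}\\
\psi_k(s)&\le\frac N4+\frac N2\big(\lambda_q(s-1)-\log s\big)+\frac k2\log s+C\omega&&\text{for }s\ge1.\label{eq:ons2}
\end{align}
\end{lemma}

\begin{proof}
Note that $\omega\ge\max(k,\log N)$. Let $\eta=(k/N)^{2/3}$ and consider the concave function
\[
\chi(z)=\sum_{i>k}\log(z-\lambda_i)-N(z-\tfrac32),\qquad z>\lambda_{k+1}.
\]
By \eqref{eq:R1},
\begin{equation}\label{eq:top}
\sum_{i\le k}|\log(z-\lambda_i)|\le C\omega\qquad\text{for }z_0\le z\le z_0+1.
\end{equation}
With \eqref{eq:R2} and \eqref{eq:edge} this gives $|\chi(z_0)|+|\chi(z_0+\eta)|\le C\omega$. Since $z_0-\lambda_{k+1}\le C\eta$, concavity implies
\begin{equation}\label{eq:chi1}
\chi(z)\le C\omega\qquad\text{for }\lambda_{k+1}<z\le z_0.
\end{equation}
The choice of $K$ ensures that $\gamma_q\le\eta/(2C_1)\le\gamma_i/2$ for $i>k$. So on the interval $[\lambda_q,z_0+\eta]$, whose length is at most $2\eta$,
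\[
|\chi''|\le4\sum_{i>k}\gamma_i^{-2}\le CN^{4/3}k^{-1/3}=Ck/\eta^2.
\]
By the mean value theorem $|\chi'|\le C\omega/\eta$ at some point of $[z_0,z_0+\eta]$, and hence on the whole interval. Therefore
\begin{equation}\label{eq:chi2}
|\chi(\lambda_q)|\le C\omega.
\end{equation}

For $s>0$, substituting $a=sz$ in \eqref{eq:psik} gives $2\psi_k(s)=\min_{z>\lambda_{k+1}}\Xi_s(z)$, where
\begin{equation}\label{eq:Xi}
\Xi_s(z)=N\big((s-1)z+\tfrac12-\log s\big)+k\log s-\chi(z).
\end{equation}
Taking $z=\lambda_q$ and using \eqref{eq:chi2} proves \eqref{eq:ons2}.

Now let $k/N\le s\le1$. For $z\ge z_0$, \eqref{eq:R2} gives
\begin{equation}\label{eq:Xi2}
\Xi_s(z)=N\varphi_s(z)+\sum_{i\le k}\log\big(s(z-\lambda_i)\big)+O(\log N),\qquad\varphi_s(z)=sz-1-\log s-\cL(z).
\end{equation}
The minimum of $\varphi_s$ on $[2,\infty)$ is $s^2/2$, attained at $s+1/s$, and $\varphi_s'(z)\le\sqrt{z-2}$ by \eqref{eq:edge}. At $z=\max(s+1/s,z_0)$ we thus have $\varphi_s(z)\le s^2/2+C/N$ and $s(z-\lambda_i)\le6$. This proves the upper bound in \eqref{eq:ons1}.

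For the lower bound, \eqref{eq:top} and $s\ge k/N$ show that the sum in \eqref{eq:Xi2}, which increases in $z$, is at least $-C\omega$. So $\Xi_s(z)\ge Ns^2/2-C\omega$ for $z\ge z_0$. For $\lambda_{k+1}<z<z_0$, \eqref{eq:Xi} and \eqref{eq:chi1} give
\[
\Xi_s(z)-\Xi_s(z_0)=N(1-s)(z_0-z)+\chi(z_0)-\chi(z)\ge-C\omega.
\]
This proves \eqref{eq:ons1} for $s\ge k/N$. It extends to $[0,k/N]$ by the Lipschitz bound of Lemma \ref{lem:psi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use Remark \ref{rem:dict}. Since $1\le\|X\|\le3$, we have $1+\Tr B/n\le\kappa\le5\kappa_0$.

Suppose first that $n\le N/(12K)$. Take $d=n$, $q=3n$ and $k=Kq$. Let $\psi$ equal $\psc$ on $[0,1]$, and extend it by \eqref{eq:frozen} with $s_*=1$ and $z_*=\lambda_{3n}$. Lemma \ref{lem:ons} and the bound $\Tr\log(I+B_u)\le n\log\kappa$ give
\[
T_{\psi_k}(u)\le T_\psi(u)+Cnk\log(\kappa N/k)\qquad\text{for all }\|u\|<1.
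\]
By Lemma \ref{lem:plefka}, $\sup_uT_\psi=\sup_{\|B_u\|\le1}T_{\psc}$. In the other direction, \eqref{eq:ons1} gives $T_{\psi_k}(u)\ge T_{\psc}(u)-Cnk\log(N/k)$ whenever $\|B_u\|\le1$. Theorem \ref{thm:det} and \eqref{eq:dict} now yield \eqref{eq:main}.

Suppose next that $n>N/(12K)$. Let $U_*$ maximize $\cE$ on $\cV_{n,N}$. It suffices to show that both terms on the right of \eqref{eq:dict} are within $CnN\log\kappa$ of $N\cE(U_*)$.

By the usual volume argument, $\cV_{n,N}$ is covered by at most $(3\kappa)^{nN}$ operator norm balls of radius $1/\kappa$ centered on it. All such balls have the same measure, so by \eqref{eq:lip},
\[
N\cE(U_*)-nN-nN\log(3\kappa)\le\log\cZ\le N\cE(U_*).
\]
For $S=(\kappa I+B)^{-1}$ and $u=(I-S)^{1/2}U_*$ we have $\|B_u\|\le1$, $\|u-U_*\|\le1/\kappa$ and $\log|S|\ge-n\log(2\kappa)$. Hence $T_{\psc}(u)\ge N\cE(U_*)-CnN\log\kappa$.

Finally take any $u$ with $\|u\|<1$ and $\|B_u\|\le1$. Write its singular value decomposition as $O\diag(r_j)V$ with $V\in\cV_{n,N}$. Let $U=O\diag(\epsilon_j)V$, where the $\epsilon_j$ are independent signs with means $r_j$. Then $U\in\cV_{n,N}$, $\E_\epsilon U=u$ and $\E_\epsilon(U-u)(U-u)^\T=I-uu^\T$. Since $f$ is linear,
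\[
\cE(U_*)\ge\E_\epsilon\cE(U)\ge\cE(u)-\tfrac12\|X\|\Tr B_u\ge\cE(u)-\tfrac32n.
\]
So $T_{\psc}(u)\le N\cE(U_*)+2nN$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:soft}]
Let $\theta=n\varepsilon\|\bQ^{-1}\|\le1/2$. The entries of $\bQ'=\bs\bs^\T$ above the diagonal have density $c''|\bQ'|^{(N-n-1)/2}$ on $\{\bQ'>0\}$, where $c''=\Gamma(N/2)^n/\Gamma_n(N/2)$; see \cite[Section 5.1]{Mui82}. Here $|\log c''|\le Cn^2\log N$. The constraint restricts these entries to a cube of volume $(2\varepsilon)^{n(n-1)/2}$. On this cube $R=\bQ^{-1/2}\bQ'\bQ^{-1/2}$ satisfies $\|R-I\|\le\theta$, so in particular $\bQ'>0$. Since $\varepsilon^n\le|\bQ|\le1$,
\[
\frac{N-n-1}2\log|\bQ'|=\frac N2\log|\bQ|+O\big(Nn\theta+n^2\log(1/\varepsilon)\big).
\]
Given $\bQ'$, the configuration has the law of $\bQ^{1/2}R^{1/2}U$. The exponent in $F_N^\varepsilon$ is then $N\cE(R^{1/2}U)$, with the polynomial $\cE$ extended to all matrices, and this equals $N\cE(U)+O(Nn\kappa_0\theta)$. Integrating over the cube gives
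\[
|NF_N^\varepsilon-\log Z_N|\le C\big(n^2\log(N/\varepsilon)+Nn\kappa_0\theta\big).
\]
Combine this with \eqref{eq:main}.
\end{proof}

\section{Sharpness}\label{sec:sharp}

For the parameters of Theorem \ref{thm:sharp} we have $B=I$ and $f=0$. The point $u=0$ satisfies Plefka's condition, so
\begin{equation}\label{eq:sharp0}
\Delta_N(\beta_c,0,I)\le\log\cZ-\frac{nN}4,\qquad\cZ=\int_{\cV_{n,N}}e^{\frac N2\Tr(UXU^\T)}dU.
\end{equation}
We treat large and small $n/N$ separately.

\begin{lemma}\label{lem:large}
With probability tending to one, $\log\cZ\le nN/4-n^2/16$ for all $\sqrt N\le n\le N$.
\end{lemma}

\begin{proof}
The variable $\Tr X$ is centered Gaussian with variance $2$ and is independent of $X_0=X-\frac{\Tr X}NI$. We have $\cZ=e^{n\Tr X/2}\cZ_0$, where $\cZ_0$ is the integral with $X_0$ in place of $X$. As $\E\cZ=e^{nN/4}$ and $\E e^{n\Tr X/2}=e^{n^2/4}$, we get $\E\cZ_0=e^{nN/4-n^2/4}$. By Markov's inequality, $\log\cZ_0\le nN/4-n^2/8$ except with probability $e^{-n^2/8}$. Take a union bound over $n\ge\sqrt N$, and note that $\P(|\Tr X|\le\sqrt N/8)\to1$.
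\end{proof}

For smaller $n$ we use the central limit theorem of Johnstone, Klochkov, Onatski and Pavlyshyn \cite[Theorem 1]{JKOP20}. For the GOE and a fixed $x>0$, it states that
\begin{equation}\label{eq:clt}
\frac{\sum_i\log|2+xN^{-2/3}-\lambda_i|-\big(\frac N2+xN^{1/3}-\frac23x^{3/2}-\frac16\log N\big)}{\sqrt{\frac23\log N}}
\end{equation}
converges in law to a standard Gaussian.

\begin{lemma}\label{lem:small}
For large $N$, with probability at least $1-2\delta$,
\[
\log\cZ\le\frac{nN}4-\frac{n^2}{12}\log\frac Nn+C\big(n^2+n\sqrt{\log N}\big)\qquad\text{for all }1\le n\le N/4.
\]
\end{lemma}

\begin{proof}
We work on the event of Lemma \ref{lem:good}, intersected with the event that \eqref{eq:clt} with $x=C_0$ is at most $C$ in absolute value. Condition on $X$. Let $\xi_1,\dots,\xi_N\in\R^n$ be independent centered Gaussian vectors, where $\xi_i$ has covariance $(N\gamma_i)^{-1}I$. By \eqref{eq:polar}, $\sum_i\xi_i\xi_i^\T$ has a density $\rho$ that is continuous on $\{R>0\}$, and
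\[
\rho(I)=c_{n,N}\prod_i\Big(\frac{N\gamma_i}{2\pi}\Big)^{n/2}e^{-nNz_0/2}\,\cZ.
\]
Dividing by $W_N(I)$ and using the bound on \eqref{eq:clt},
\begin{equation}\label{eq:exact}
\begin{aligned}
\log\cZ&=\frac n2\Big(N(z_0-1)-\sum_i\log\gamma_i\Big)+\log\frac{\rho(I)}{W_N(I)}\\
&\le\frac{nN}4+\frac n{12}\log N+Cn\sqrt{\log N}+\log\frac{\rho(I)}{W_N(I)}.
\end{aligned}
\end{equation}

For $M\ge2n$ and $0\le j<n$, Stirling's formula gives $\log\Gamma(\frac{M-j}2)=\frac{M-j-1}2\log\frac M2-\frac M2+O(j+1)$. Inserting this in \eqref{eq:wishart}, and using $\log|R|\le\Tr R-n$ for the second bound, we find
\begin{equation}\label{eq:stirling}
\log W_M(I)=\frac{n(n+1)}4\log M+O(n^2),\qquad\sup_RW_M(R)\le e^{n(n+1)/2}W_M(I).
\end{equation}
Let $v=C_1N^{-1}(2n/N)^{-2/3}$. By \eqref{eq:R1}, for $2n<i\le4n$ the variance $(N\gamma_i)^{-1}$ lies in $[v/(2C_1^2),v]$. So the joint density of these $2n$ vectors is at most $(2C_1^2)^{n^2}$ times that of $2n$ independent centered Gaussian vectors with covariance $vI$. The density of $\sum_{2n<i\le4n}\xi_i\xi_i^\T$ is therefore at most
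\[
(2C_1^2)^{n^2}(2nv)^{-n(n+1)/2}\sup_RW_{2n}(R).
\]
Adding the remaining independent summands cannot increase the supremum of the density, so this also bounds $\rho(I)$. Since $2nv=C_1(2n/N)^{1/3}$, \eqref{eq:stirling} gives
\[
\log\frac{\rho(I)}{W_N(I)}\le\Big(\frac16-\frac14\Big)n(n+1)\log\frac Nn+Cn^2.
\]
Substitute this in \eqref{eq:exact} and use $n\log n\le n^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Apply Lemma \ref{lem:small} with $\delta/3$ in place of $\delta$. For $n\le N/4$ we have $n\log(N/n)\ge\log N$. Hence there is a $c=c(\delta)\in(0,1/4)$ such that, for large $N$ and all $n\le cN$,
\[
\log\cZ\le\frac{nN}4-\frac{n^2}{24}\log\frac Nn.
\]
For $cN<n\le N$ use Lemma \ref{lem:large}, noting that $\log(2N/n)\le\log(2/c)$. In both ranges the claim follows from \eqref{eq:sharp0}.
\end{proof}

\end{document}
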